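# A 2.82-APPROXIMATION ALGORITHM FOR THE STOCHASTIC PRIZE-COLLECTING STEINER TREE PROBLEM WITH PROPORTIONAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rooted two-stage stochastic prize-collecting Steiner tree problem, edges are bought before and after a scenario is revealed, and terminals left unconnected incur a penalty. Sun, Sheng, Sun, Du and Zhang stated a 3-approximation for explicitly listed scenarios and linear penalties. Some restriction on the edge costs is needed, since otherwise no constant ratio is possible unless P = NP. We use the standard one: each scenario multiplies all edge costs by its own factor. For explicitly listed scenarios in this model, we give a randomized algorithm with expected polynomial running time and expected cost at most 2.82 times the optimum. The penalties may be arbitrary monotone submodular functions.

2020 *Mathematics Subject Classification.* Primary: 90C27, 68W25.

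*Key words and phrases.* Prize-collecting Steiner tree, stochastic optimization, submodular penalties, local search, approximation algorithm.

## 1. Introduction

The Steiner tree problem asks for a cheapest tree containing a given set of terminals in a graph with nonnegative edge costs. Byrka et al. [5] approximated it within $\ln 4+\varepsilon$, and Traub and Zenklusen [20] reached the same ratio by local search. Li et al. [15] recently obtained 1.288.

In the prize-collecting version, a terminal may be left out at the price of a penalty. Bienstock et al. [3] gave the first constant ratio, and Goemans and Williamson [8] obtained 2. Archer et al. [2] went below 2, and Ahmadi et al. [1] obtained 1.7994. Hayrapetyan, Swamy and Tardos [14] treated submodular penalties.

In the two-stage stochastic version, some edges are bought while only a distribution over terminal sets is known. The rest are bought, at different costs, after the scenario is revealed. With unrelated costs in the two stages, the problem is at least as hard as group Steiner tree [18]; see also [11]. Constant ratios are therefore studied for *proportional* costs, where a scenario multiplies every edge cost by the same factor. Table 1 lists the closest published results for the rooted problem.

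| Reference | Penalties | Second-stage costs | Ratio |
|---|---|---|---|
| Gupta, Ravi and Sinha [13] | none | one factor per scenario | 40 |
| Gupta, Pál, Ravi and Sinha [12] | none | one common factor | 3.55 (3.288 using [15]) |
| Sun et al. [19] | linear | unrestricted as stated (see Remark 2.1) | 3 |
| This paper | monotone submodular | one factor per scenario | 2.82 |

TABLE 1. Ratios for two-stage stochastic Steiner tree problems

We improve the ratio 3 of [19] to 2.82 in expectation, for proportional costs and explicitly listed scenarios, and we allow submodular penalties.

The algorithm first builds a decreasing sequence of terminal sets, called pools. It drops terminals once their accumulated connection prices outweigh their penalty. It then picks a random pool and serves it by a local search that treats both stages together. A single charging argument bounds both the penalties of dropped terminals and the loss of the local search. Its key point is that these two losses cannot both be largest on the same part of an optimal solution.

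Several ingredients come from earlier work.

- Connecting sampled scenarios in the first stage is boosted sampling [12].
- The local search adapts that of Traub and Zenklusen [20], which uses the witness trees of [5]. Cutting a solution into bounded pieces follows the idea of Borchers and Du [4].
- The pools draw on the budgets of [8, 14], the terminal selection of [2], the random thresholds of [7] and Moulin mechanisms [17].
- The charging uses moats as in [8]. A related weighted count of clusters appears in [15].

Section 2 defines the problem and presents the algorithm. Section 3 proves the ratio, and Section 4 concludes.

## 2. Stochastic prize-collecting Steiner tree problem

### 2.1. Introduction of the problem

An instance of the stochastic prize-collecting Steiner tree problem (SPCSTP) has a connected graph $G=(V,E)$, edge costs $c\ge0$, a root $r$, and a list of $m$ scenarios. Scenario $k$ has a probability $p_k$, a terminal set $D_k$, and edge costs $c^k_e=\sigma_kc_e$ for some $\sigma_k\geq 0$. It also has a monotone submodular penalty function $h_k$ on $D_k$ with $h_k(\emptyset)=0$, given by a value oracle. All data are rational.

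Terminals of different scenarios are regarded as distinct, even when they sit at the same vertex. We work in the metric closure of $G$.

| Symbol | Meaning |
|---|---|
| $d$ | shortest-path distance; $d(F)$ is the total length of an edge set $F$ |
| $w_k$ | the weight $p_k\sigma_k$ of scenario $k$; we set $w_0=1$ |
| $D$, $n$ | the disjoint union of the sets $D_k$, and its size |
| $\pi(S)$ | the expected penalty $\sum_k p_kh_k(S\cap D_k)$ of $S\subseteq D$ |

TABLE 2. Notation

A solution consists of edge sets $E_0,E_1,\dots,E_m$. It serves $v\in D_k$ if $E_0\cup E_k$ connects $v$ to $r$. If $S$ is the set of unserved terminals, its cost is
$$\sum_{k=0}^m w_k\,d(E_k)+\pi(S).$$
The minimum cost is denoted by $OPT$.

**Remark 2.1.** The formulation in [19] does not restrict the costs $c_e^k$. In that generality its ratio cannot hold unless P = NP. Hardness of this kind is known [18], and we recall a short reduction.

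Given a set cover instance, join $r$ to every set, and join every set to its elements. Each element is the only terminal of one scenario, and the scenarios are equally likely. Edges at $r$ cost 1 in the first stage. Edges at an element cost 0 in the scenario of that element. All other costs and all penalties are prohibitively large. The cheap solutions are then exactly the set covers, which have no constant approximation unless P = NP [6].

Fix a sufficiently small constant $0<\eta\le 0.1$. An instance is *normalized* if $\eta/m\le w_k\le1$ for all $k$. We describe the algorithm for normalized instances. The proof of Theorem 3.1 reduces the general case to this one.

### 2.2. The sampling and local search algorithm

We use the parameters
$$\rho=2.82,\qquad s=0.804,\qquad \omega=1+\frac1s,\qquad N=\Big\lceil \frac{n^2m}{\eta^2}\Big\rceil,\qquad M=\Big\lceil \frac{n^5m^2}{\eta^4}\Big\rceil .$$

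**Samples and prices.** The *$z$-clusters* of a finite set of points are the components obtained by joining points at distance at most $z$. Let $\operatorname{mst}(X\mid Y)$ be the length of a minimum spanning tree on $X\cup Y$ after $Y$ is contracted. By Kruskal's algorithm,
$$\operatorname{mst}(X\mid Y)=\int_0^\infty\#\{z\text{-clusters of }X\cup Y\text{ that avoid }Y\}\,dz. \tag{1}$$

A *sample* $\xi$ contains a Poisson number of copies of each scenario $k$, with mean $sw_k$, independently over $k$. A *pool* is a set $L\subseteq D$, and we write $L^k=L\cap D_k$. The set $H$ of *hubs* consists of $r$ and one copy of $L^k$ for each copy of $k$ in $\xi$.

For $S\subseteq D$, let $H_S$ be the set of hubs that are copies of terminals in $S$. The *price* of $S$ is
$$\varphi_L(S)=\mathbb E_\xi\Big[\operatorname{mst}(H_S\mid H\setminus H_S)+\sum_{k=1}^m w_k\operatorname{mst}\big(L^k\cap S\mid (L^k\setminus S)\cup H\big)\Big].$$
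Replace each cluster in (1) by its set of underlying terminals. This gives
$$\varphi_L(S)=\sum_{K\subseteq S}\mu_L(K), \tag{2}$$
where $\mu_L\ge0$ is supported on nonempty subsets of $L$. In particular, $\varphi_L$ is supermodular. The same holds when the expectation is replaced by an empirical average.

**Configurations.** Fix $L$ and $H$. The local search uses three kinds of *elements*.

- A *link of type 0* joins two hubs.
- A *link of type $k\ge1$* joins a point of $L^k$ to another point of $L^k\cup H$.
- A *ticket* has type 0 and has no ends.

Every element has a *route*. The route of a link is an edge set connecting its ends, and the route of a ticket is a single edge.

A *block* is a set of at most $q$ elements of each type, each with a route of at most $q$ edges. The constant $q=q(\eta)$ is fixed in Lemma 3.5. For each edge on a type-0 route of a block, one type-0 element of that block using the edge is named its *sponsor*. Sponsors are never reassigned.

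Let $B$ be a subset of a block, and let $E_k(B)$ be the union of its type-$k$ routes. Define
$$C(B)=d(E_0(B))+\sum_{k\ge1}w_k\,d\big(\{e\in E_k(B): e\text{ has no sponsor in }B\}\big),$$
$$\Lambda(B)=\sum_{f\in B}w_{\mathrm{type}(f)}\,d(\mathrm{route}(f)),\qquad \Psi(B)=\tfrac12\big(C(B)+\Lambda(B)\big).$$

A *configuration* $\mathcal S$ is a disjoint union of subsets of blocks with two properties:

- its type-0 links form a spanning tree on $H$;
- for each $k\ge1$, its type-$k$ links form a spanning tree on $L^k\cup H$ with $H$ contracted.

We extend $C$, $\Lambda$ and $\Psi$ additively over blocks. Buy all type-0 routes in the first stage, and the unsponsored edges of type-$k$ routes in scenario $k$. This serves $L$ at edge cost at most $C(\mathcal S)$.

The *value* of an element is $\operatorname{val}(f)=\Psi(\mathcal S)-\Psi(\mathcal S-f)$, which may be negative. A *swap* inserts a new block $B$ and deletes a set $R$ of old links, so that the result is again a configuration. Its *score* is $\sum_{f\in R}\operatorname{val}(f)-\Psi(B)$.

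**Algorithm 1**

Run Steps 0–2 for each $\Delta\in\{0\}\cup\{d(v,r):v\in D\}$, and return the cheapest solution found.

**Step 0. (Initialization.)** Set $Z_0=\{v\in D:d(v,r)>\Delta\}$. Draw $M$ independent samples, and let $\hat\varphi$ be the empirical version of $\varphi$ on them.

**Step 1. (Constructing the pools.)** For $i=1,\dots,N$, set
$$L_i=D\setminus Z_{i-1},\qquad P_i=\frac1N\sum_{j\le i}\hat\varphi_{L_j},\qquad b_i=\rho-1+\frac iN .$$
Let $Z_i$ maximize $P_i(S)-b_i\pi(S)$ over $Z_{i-1}\subseteq S\subseteq D$.

**Step 2. (Serving one pool.)**

- **Step 2.1.** Choose $j\in\{1,\dots,N\}$ uniformly. Draw a fresh sample and form the hubs of $L=L_j$.
- **Step 2.2.** Link every point of $L$ and of $H\setminus\{r\}$ directly to $r$, each link in its own block. Let $\ell$ be the number of links. If $\ell=0$, output the empty solution.
- **Step 2.3.** As long as possible, delete a ticket of positive value or perform a swap of score greater than $\eta^2\Delta/(m\ell)$.
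- **Step 2.4.** Output the solution given by the final configuration.

## 3. The analysis of the algorithm

**Theorem 3.1.** *Consider the rooted SPCSTP with explicitly listed scenarios, proportional costs $c^k=\sigma_kc$, and monotone submodular penalties. There is a randomized algorithm with expected polynomial running time whose solution has expected cost at most $2.82\,OPT$.*

We first reduce the theorem to three inequalities. Fix a normalized instance and any solution of it, called the reference solution. Let $Q$ be the set of terminals it serves, and let $\bar Q=D\setminus Q$. For each $k$, choose a tree $T_k$ within its edges $E_0\cup E_k$ that connects $Q\cap D_k$ to $r$. Put
$$W_e=\sum_{k:\,e\in T_k}w_k,\qquad C^*=\sum_e d(e)\min\{1,W_e\}.$$
Then $C^*$ is at most the edge cost of the reference solution.

We analyze the run in which $\Delta=\max_{v\in Q}d(v,r)$, with $\Delta=0$ if $Q$ is empty. In this run $Z_0\subseteq\bar Q$ and $\eta\Delta/m\le C^*$.

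For $v\notin Z_0$, let $\tau(v)=\max\{j:v\in L_j\}/N$. For a set $K$ of such terminals or their copies, let $\tau(K)=\max_{v\in K}\tau(v)$. Define the decreasing convex function
$$g(t)=\frac{1-t}{\rho-1+t}\quad(0\le t\le1),\qquad\text{and write } g_j=g(j/N).$$

**The comparison graph.** Fix $j$ and a sample $\xi$. Let $T_k^j$ be the subtree of $T_k$ spanning $r$ and $Q\cap L_j^k$. Let $\Gamma(\xi)$ be the union of $T^j_k$ over the sampled scenarios. For every copy of $k$, attach each terminal of $Q\cap L_j^k$ as a new leaf by an edge of length zero. These leaves and $r$ are the *sites*.

An edge is *private* to a copy if it is a bridge of $\Gamma(\xi)$ and all sites on its far side from $r$ belong to that copy. No other copy then uses this edge or any edge beyond it. Hence the far side is a tree of private edges.

The set $U$ of private edges therefore splits into maximal hanging trees, called *branches*. Each branch hangs from a vertex, its *top*, by a single edge.

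Let $d'(e)=d(e)/2$ for $e\in U$, and $d'(e)=d(e)$ otherwise. Let $\mathcal K(z)$ and $\mathcal K'(z)$ be the families of $z$-clusters of sites that avoid $r$, for shortest paths inside $\Gamma(\xi)$ under $d$ and $d'$ respectively. A cluster is *pure* if all its sites belong to one copy. Set $\operatorname{wt}(K)=\omega$ if $K$ is pure, and $\operatorname{wt}(K)=1$ otherwise.

With the pools fixed, define
$$\Phi_j=\mathbb E_\xi\Big[\frac\omega2\, d(U)+\int_0^\infty\sum_{K\in\mathcal K'(z)}\operatorname{wt}(K)\,dz\Big],$$
$$\Pi_j=\mathbb E_\xi\int_0^\infty\sum_{K\in\mathcal K(z)}\operatorname{wt}(K)\,g(\tau(K))\,dz .$$

Let $C_j$ be the expected edge cost of Step 2, given the pools and $j$. We will prove
$$\mathbb E\Big[\frac1N\sum_j\big(\varphi_{L_j}(\bar Q)+\pi(Z_{j-1})-\Pi_j\big)\Big]\le\rho\,\pi(\bar Q)+O(\eta)\,C^*, \tag{3}$$
$$C_j\le(1+10\eta)\,\Phi_j+\varphi_{L_j}(\bar Q)+\eta\, C^*, \tag{4}$$
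$$\frac1N\sum_j(\Phi_j+\Pi_j)\le2.815\,C^*. \tag{5}$$

Write $\xi+k$ for $\xi$ with one new copy of scenario $k$. We use the standard Poisson identity
$$\sum_{k\ge1} w_k\,\mathbb E\,F(\xi+k,\text{ new copy})=\frac1s\,\mathbb E\sum_{i\in\xi}F(\xi,i). \tag{6}$$

**Lemma 3.2.** *Inequality (3) holds.*

*Proof.* Set $P_0=0$, $b_0=\rho-1$ and $Z_{N+1}=D$. For $1\le i\le N+1$, put
$$Y_i=Z_{i-1}\cup(\bar Q\cap Z_i),\qquad \nu_i=\pi(Y_i)-\pi(Z_{i-1}).$$
Monotonicity and submodularity give $0\le\nu_i\le\pi(\bar Q\cap Z_i)-\pi(\bar Q\cap Z_{i-1})$. Thus $\pi(Z_0)+\sum_i\nu_i\le\pi(\bar Q)$.

For every sample and every pool avoiding $Z_0$, the expression defining a price lies in $[0,2n\Delta]$. By (2), we also have $P_N(S)=P_i(S)$ whenever $i\le N$ and $S\subseteq Z_i$. The optimality of $Z_{i-1}$, or $P_0=0$ when $i=1$, now gives
$$P_N(Y_i)-P_N(Z_{i-1})\le b_{i-1}\nu_i+2n\Delta/N .$$
The left side vanishes unless $Z_i\ne Z_{i-1}$, which happens at most $n$ times. Every set contributing to $P_N(\bar Q)$ is counted on the left at the first $i$ for which $Z_i$ contains it. Therefore
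$$P_N(\bar Q)\le\sum_{i=1}^{N+1}b_{i-1}\nu_i+2n^2\Delta/N .$$

For $i\le N$, the optimality of $Z_i$ gives $b_i\big(\pi(Z_i)-\pi(Y_i)\big)\le P_N(Z_i)-P_N(Y_i)$. Hence
$$
\begin{aligned}
\frac1N\sum_j\pi(Z_{j-1})&=\pi(Z_0)+\sum_{i\le N}\Big(1-\frac iN\Big)\big(\pi(Z_i)-\pi(Z_{i-1})\big)\\
&\le\pi(Z_0)+\sum_{i\le N}\Big(1-\frac iN\Big)\nu_i+\sum_{i\le N}g_i\big(P_N(Z_i)-P_N(Y_i)\big).
\end{aligned}
$$
Since $b_{i-1}+1-i/N\le\rho$ and $b_N=\rho$, adding the two bounds yields
$$P_N(\bar Q)+\frac1N\sum_j\pi(Z_{j-1})\le\rho\,\pi(\bar Q)+\sum_{i\le N}g_i\big(P_N(Z_i)-P_N(Y_i)\big)+2\eta C^*. \tag{7}$$

There are at most $4^n$ pairs $(L,S)$ with $L\cap Z_0=\emptyset$. Hoeffding's inequality gives
$$\mathbb E\max_{L,S}|\hat\varphi_L(S)-\varphi_L(S)|=O\big(n\Delta\sqrt{n/M}\big).$$
At most $n$ indices have $Z_i\neq Y_i$. So replacing $\hat\varphi$ by $\varphi$ in (7) causes an expected error of $O(\eta)C^*$.

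After this replacement, (2) bounds the sum on the right of (7) by
$$\frac1N\sum_j\ \sum_{K:\,K\cap Q\ne\emptyset}\mu_{L_j}(K)\,g(\tau(K\cap Q)).$$
Indeed, if $K\subseteq Z_i$ and $K\not\subseteq Y_i$, then $K$ meets $Q$ and $\tau(K\cap Q)=i/N$.

Distances in a comparison graph are at least distances in $G$. Thus each first-stage cluster counted here contains a root-free cluster of $\Gamma(\xi)$ at the same threshold. Each cluster counted for scenario $k$ contains a cluster of $\Gamma(\xi+k)$ made only of sites of the new copy. Disjoint clusters contain different subclusters, and passing to a subcluster can only increase $g(\tau(\cdot))$. By (6), the inner sum is at most $\Pi_j$. ∎

The next three lemmas prove (4).

**Lemma 3.3.** *Step 2.3 takes time polynomial in the input size and $\ell$. Let $\mathcal S^*$ be any configuration made of whole blocks, each containing a link. Then the final configuration $\mathcal S$ satisfies $C(\mathcal S)\le\Psi(\mathcal S^*)+\eta C^*$.*

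*Proof.* The function $C$ is a nonnegative combination of indicators, one for each block, edge and type. For type 0, the indicator says that some user of the edge is present. For type $k\ge1$, it says that some user is present and no sponsor is present. Both indicators have nonincreasing marginal values, so $\Psi$ is submodular.

Consequently, a swap lowers $\Psi$ by at least its score. Initially $\Psi\le\ell\Delta$, and $\Psi$ is never negative. So there are at most $m\ell^2/\eta^2$ swaps, and each creates at most $q$ tickets.

To find a best swap, enumerate its type-0 part. The score and the feasibility conditions then separate over the scenarios. Each scenario inserts and deletes at most $q$ links, so its part can also be enumerated.

We claim that $\sum_{f\in\mathcal S}\operatorname{val}(f)\ge C(\mathcal S)$. Consider one block, edge $e$ and type $k$ with $a\ge1$ users present. Measure contributions in units of $w_kd(e)$. The term $\Lambda/2$ contributes $a/2$ to the sum of values.

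- Suppose $k=0$ or no sponsor is present. The cost is 1. The term $C/2$ contributes $1/2$ if $a=1$ and 0 otherwise, so the total is at least 1.
- Otherwise the cost is 0. The term $C/2$ contributes $-1/2$ through the sponsor, so the total is at least 0.

This proves the claim.

The link sets of configurations are bases of a direct sum of graphic matroids. We use the exchange theorem of Greene and Magnanti [9]: given disjoint bases $X,Y$ and a partition $(X_i)$ of $X$, there is a partition $(Y_i)$ of $Y$ such that each $(Y\setminus Y_i)\cup X_i$ is a base.

Apply it to fresh copies of the blocks of $\mathcal S^*$. We obtain at most $\ell$ swaps which together delete each link of $\mathcal S$ exactly once. None has score above $\eta^2\Delta/(m\ell)$, and no ticket has positive value. Hence
$$C(\mathcal S)\le\sum_f\operatorname{val}(f)\le\Psi(\mathcal S^*)+\eta^2\Delta/m\le\Psi(\mathcal S^*)+\eta C^*. \qquad ∎$$

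We recall a construction of Mehlhorn [16]. In a graph with sites, take a shortest-path forest with one tree rooted at each site. An edge between two trees, together with the tree paths to their sites, forms a *standard route*.

A path of length at most $z$ between sites changes trees only at edges whose standard routes have length at most $z$. So standard routes generate the same $z$-clusters as distances do. By (1), a minimum spanning tree on the sites can be realized by standard routes, even when some sites are contracted. The union of these routes is a forest.

**Lemma 3.4.** *Suppose that a set of links forms a forest on the sites and has standard routes, of total $d$-length $\Lambda$ and with union $F$. Then the links can be partitioned into connected parts, each of at most $4^{\lceil1/\eta\rceil}$ links, whose route unions have total $d$-length at most $d(F)+\eta\Lambda$.*

*Proof.* At each site, list the incident links in the depth-first order of the vertices where their routes leave the site's tree. Form an auxiliary graph on the links by joining consecutive ones. Give each such pair the $d$-length of their common path as its weight.

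The auxiliary graph is a forest of maximum degree four. The users of any edge of a site's tree are consecutive. So for each auxiliary subtree, the length of its route union equals the sum of its route lengths minus its weight. In particular, the total weight is $\Lambda-d(F)$.

Root each auxiliary tree, and classify its edges by depth modulo $\lceil1/\eta\rceil$. Delete the lightest class, which weighs at most $\eta\Lambda$. The remaining components are the required parts. ∎

**Lemma 3.5.** *For a suitable constant $q=q(\eta)$, inequality (4) holds.*

*Proof.* Fix $j$ and $\xi$. We construct a configuration to use in Lemma 3.3, starting with the terminals of $Q$ and their copies.

*Links of type 0.* Take a minimum spanning tree on the sites of $\Gamma(\xi)$ under $d'$, with standard routes. Let $m_0$ be its $d'$-length, and let $U_0$ be the set of private edges of $\Gamma(\xi)$.

*Links of type $k$.* Work in $\Gamma(\xi+k)$, with the private edges and lengths $d'$ of that graph. Let $U_k$ be the set of edges private to the new copy.

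Consider a branch of an old copy. It also hangs in $\Gamma(\xi)$, where its edges are again private. A spanning tree of minimum length contains a shortest link across every cut. Hence some type-0 route begins with a path from a hub of this branch nearest to its top, up to the top. Fix one such route, and call this initial path the *stem* of the branch.

Delete everything but the stem from each old branch. This changes neither the distances between new sites nor their distances to the set of old sites. Take a minimum spanning tree with the old sites contracted, using standard routes. Let $m_k$ be its $d'$-length.

Each component of the resulting link forest contains one old site. Each route that uses an edge of a stem contains the entire stem and ends at its hub.

*Blocks.* Partition the links of each type by Lemma 3.4. A part of type $k\geq 1$ uses at most one stem. For every stem of positive length used by type $k$, select one type-$k$ part that uses it.

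Consider an end of a type-0 link $f$ whose route has $d$-length $l_f$. Each scenario has at most one stem assigned to this end, and all these stems are initial segments of the route. Group the used stems of positive length by their $d$-length into classes $[(1+\eta)^i,(1+\eta)^{i+1})$.

Represent each nonempty class by its inclusion-minimal stem. The representative covers at least a $1-\eta$ fraction of each stem in the class. There are two cases.

- If $(1+\eta)^{i+1}>\eta^2l_f$, add the selected parts of this class to the block formed by the part containing $f$. The number of such classes is bounded in terms of $\eta$.
- Otherwise, put these parts in a new block, together with a ticket for the representative. By a geometric sum, the tickets at this end have total length at most $2\eta l_f$.

Every other part forms a block of its own. Each block now has a bounded number of elements of each type.

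It remains to bound the number of edges per route. Within a block, shortcut the type-0 routes between their ends, the branching vertices of their union, and the ends of the representatives assigned to the block. Shortcut each type-$k$ part between its own ends and branching vertices. If the part is selected, also keep the retained type-0 vertices on its representative.

The representative then consists of sponsored edges. All routes have a bounded number of edges, and shortcutting can only lower the estimates below. These bounds determine $q$.

*Potential.* Let $\Lambda_k\le2m_k$ be the total $d$-length of the type-$k$ link routes before shortcutting. Let $F_k$ be their union, with the stems removed if $k\ge1$.

Apart from tickets, type $k$ pays in $C$ for length at most $d(F_k)+2\eta\Lambda_k$. One error term comes from Lemma 3.4, and the other from the uncovered portions of stems. Tickets add at most $4\eta\Lambda_0$ to $\Psi$.

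An edge $e$ used by $a\ge1$ routes contributes to $\frac12(d(F_k)+\Lambda_k)$ as follows:

- $\frac12d(e)+a\,d'(e)$ if $e\in U_k$;
- $a\,d'(e)$ if $k\geq1$ and $e$ lies on a stem;
- $\frac{1+a}2d(e)\le a\,d'(e)$ otherwise.

The total potential is therefore at most
$$(1+10\eta)\sum_{k=0}^m w_k\Big(\tfrac12d(U_k)+m_k\Big).$$
By (1) and (6), the expectation of this bound is $(1+10\eta)\Phi_j$.

*Remaining terminals.* Add the links of the spanning trees in the definition of $\varphi_{L_j}(\bar Q)$, each as its own block with a direct route. This completes a configuration and adds expected potential $\varphi_{L_j}(\bar Q)$. Lemma 3.3 now gives (4). ∎

We turn to (5). Define
$$\beta(t)=1+\max\{\tfrac12,g(t)\}+\tfrac14\min\{\tfrac12,g(t)\},\qquad\beta_j=\beta(j/N).$$
For a private edge $e$, let $\tau_e$ be the largest value of $\tau$ among the sites below $e$.

**Lemma 3.6.** *For every $j$,*
$$\Phi_j+\Pi_j\le\omega\,\mathbb E_\xi\Big[\sum_{e\in\Gamma(\xi)\setminus U}(1+g_j)\,d(e)+\sum_{e\in U}\big(\beta_j+2g(\tau_e)\big)\,d(e)\Big].$$

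*Proof.* Fix $\xi$, and regard the edges of $\Gamma(\xi)$ as line segments. Grow balls at unit speed around all sites, once under $d'$ and once under $d$. The components of the covered set are *moats*, and their boundary points are *fronts*.

At time $z/2$, the moats correspond to the $z$-clusters. Each point is a front at most once in each growth. We ignore the finitely many times at which fronts meet each other or reach vertices.

Every moat avoiding $r$ has a front. If it has only one, that front lies on a bridge, and the moat is everything below it. If the moat is also pure, the bridge is private.

*Charging $\Phi_j$.* In the $d'$-growth, let each root-free moat $K$ divide a charge of $2\operatorname{wt}(K)$ per unit time equally among its fronts. A nonprivate edge receives at most $\max\{2,\omega\}=\omega$ per unit length.

Let $A$ be the set of points on private edges that are the only front of a root-free moat in this growth. Private lengths are halved. Including the term $\frac\omega2d(U)$, private edges thus receive at most $\omega(1+\frac12\mathbf 1_A)$ per unit of $d$-length.

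*Charging $\Pi_j$.* In the $d$-growth, divide $2\operatorname{wt}(K)g(\tau(K))$ in the same way. All terminals in $L_j$ have $\tau\ge j/N$. So a nonprivate edge receives at most $\omega g_j$ per unit length.

Let $B$ be the set of points on private edges whose moat, when it reaches them, misses some site below them. A point of $B$ is not the only front of a root-free moat, so its charge density is at most $\omega g_j$. At any other point of a private edge $e$, the density is at most $2\omega g(\tau_e)$.

Since
$$\tfrac12\mathbf 1_A+g_j\mathbf 1_B\le\max\{\tfrac12,g_j\}+\min\{\tfrac12,g_j\}\mathbf 1_{A\cap B},$$
it suffices to show that $A\cap B$ has $d$-length at most $d(U)/4$.

*The overlap.* Fix a branch. Unless stated otherwise, distances are now measured under $d$ inside $\Gamma(\xi)$. Let $x$ be the distance from the top to the nearest site that is not a leaf of this branch. For a point $p\in A$ of the branch, let $y$ be its depth, and let $b$ be its distance to the nearest site below it.

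In the $d'$-growth, $p$ is reached at time $b/2$, and its moat is then exactly the subtree below $p$. This has three consequences:

- every point below $p$ is within distance $b$ of a site below $p$;
- every other leaf of the branch is at distance at least $b$ from $p$;
- $x+y/2\ge b/2$.

If also $b\le x+y$, then the $d$-growth reaches $p$ at time $b$, when the entire subtree is covered. In that case $p\notin B$. Thus every point of $A\cap B$ satisfies
$$x<b-y\le2x. \tag{8}$$

At each internal vertex of the branch, choose a child edge leading to a nearest leaf below. This partitions the branch into downward paths that end at leaves. Take one such path, of length $l$, ending at depth $h\ge l$.

On this path $y=h-b$ and $0\le b\le l$. By (8), $b$ lies between $(x+h)/2$ and $\min\{x+h/2,\,l\}$. If this interval is nonempty, its length is at most
$$\min\{x/2,\,(l-x)/2\}\le l/4.$$
Summing over paths and branches completes the proof. ∎

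**Lemma 3.7.** *Inequality (5) holds.*

*Proof.* Fix an edge $e$. For $e\in T_k$, let $t_k=\max\{j:e\in T_k^j\}/N$, with $t_k=0$ if there is no such $j$. The number of sampled copies using $e$ in round $j$ is Poisson with mean
$$\lambda_j=s\sum_{k:\,e\in T_k^j}w_k,$$
which is nonincreasing in $j$.

If $e$ is private, it has exactly one user. If that user is a copy of $k$, then $\tau_e=t_k$. Also $\beta_j\ge1+g_j$. So the coefficient of $d(e)$ in Lemma 3.6 is at most $\omega a_j$, where
$$a_j=(1+g_j)\big(1-e^{-\lambda_j}-\lambda_je^{-\lambda_j}\big)+\beta_j\lambda_je^{-\lambda_j}+2e^{-\lambda_j}\sum_{k:\,e\in T_k^j}sw_k\,g(t_k).$$
Let $\bar a=\frac1N\sum_ja_j$. We show that $\omega\bar a\le2.815\min\{1,W_e\}$.

First,
$$\int_0^1g=\rho\ln\frac{\rho}{\rho-1}-1<0.235 .$$
Moreover, $\beta=\frac32+\frac14g+\frac34(g-\frac12)^+$, with $g(0)<0.55$ and $g(0.06)=\frac12$. Convexity gives $\int_0^1(g-\frac12)^+<0.0015$. Hence $\int_0^1\beta<1.56$.

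*The bound proportional to $W_e$.* We have $a_j\le\sum_{k:\,e\in T_k^j}sw_k(\beta_j+2g(t_k))$. The function $\beta$ is nonincreasing and at least 1, and $2tg(t)\le1-t$. Therefore
$$\bar a\le\sum_{k:\,e\in T_k}sw_k\Big(\int_0^{t_k}\beta+2t_kg(t_k)\Big)\le sW_e\int_0^1\beta .$$
This gives $\omega\bar a\le1.804\cdot1.56\,W_e\le2.815\,W_e$.

*The absolute bound.* Since $g_N=0$, the last term of $a_j$ equals
$$2\sum_{i=j+1}^N(g_{i-1}-g_i)(\lambda_j-\lambda_i)e^{-\lambda_j}.$$
Here $(\lambda_j-\lambda_i)e^{-\lambda_j}\le e^{-1-\lambda_i}$. By convexity,
$$(i-1)(g_{i-1}-g_i)\le\max_{0\le t\le1}t\,|g'(t)|=1/\rho .$$
So these terms, summed over $j$, are at most $0.261\sum_ie^{-\lambda_i}$, because $2e^{-1}/\rho<0.261$.

Put $\delta_j=\beta_j-1-g_j=\max\{\frac12-\frac34g_j,\frac18\}$. Maximizing over each $\lambda_j$ gives
$$
\begin{aligned}
\bar a&\le\frac1N\sum_j\Big[1+g_j+e^{-\lambda_j}\big(\delta_j\lambda_j-0.739-g_j\big)\Big]\\
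&\le\frac1N\sum_j\Big[1+g_j+\delta_j\exp\Big(-1-\frac{0.739+g_j}{\delta_j}\Big)\Big].
\end{aligned}
$$

If $g_j\le\frac12$, then $\delta_j\le\frac12e^{-1.5g_j}$ and $(0.739+g_j)/\delta_j\ge1.478+4.2g_j$. The last term in the bracket is then at most $0.042\,e^{-5.7g_j}$. If $\frac12<g_j<0.55$, that term is below $e^{-10}$, so the same bound holds.

Finally, $5.7g_j\ge2(1-j/N)$ and $N\ge100$. Thus
$$\bar a\le1.235+0.042\Big(\frac{1-e^{-2}}2+\frac1N\Big)<1.254,$$
and $\omega\bar a<2.815$. Multiplying by $d(e)$ and summing over $e$ proves (5). ∎

**Proof of Theorem 3.1.** Consider first a normalized instance. When Step 2 chooses $j$, the penalty paid is at most $\pi(Z_{j-1})$. By (3), (4) and (5), the expected cost is at most
$$(2.815+O(\eta))\,C^*+2.82\,\pi(\bar Q)\le2.818\,C^*+2.82\,\pi(\bar Q) \tag{9}$$
for a sufficiently small absolute constant $\eta$. This holds for every reference solution.

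Step 1 consists of $N$ submodular minimizations, each solvable in polynomial time [10]. The size of a sample is Poisson with mean at most $m$. Together with Lemma 3.3, this gives expected polynomial running time.

For a general instance, first replace each $w_k>1$ by 1, leaving $\pi$ unchanged. This does not increase the optimum. Edges bought for such a scenario can afterwards be moved to the first stage at no extra cost.

Next remove every scenario with $w_k<\eta/m$, keeping the value of $m$ in the parameters. Solve each removed scenario separately, as a one-scenario instance with weight 1, edge lengths $w_kd$ and penalty $p_kh_k$. Buy all edges of that solution in scenario $k$.

As the reference solution for each of these instances, use the corresponding part of an optimal solution, including its first-stage edges. The reference penalties add up to the optimal penalty. The removed weights sum to at most $\eta$, so the reference edge costs add up to at most $1+\eta$ times the optimal edge cost. Choose $\eta$ so that also $2.818(1+\eta)\le2.82$. Summing (9) over the instances proves the theorem. ∎

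## 4. Conclusion

We obtained a randomized 2.82-approximation for the rooted two-stage stochastic prize-collecting Steiner tree problem with explicitly listed scenarios, proportional costs and monotone submodular penalties. The guarantee is relative to the integer optimum, and the exponent in the running time is large. The argument does not give a deterministic algorithm. It also does not cover exponentially many scenarios given by a sampling oracle. Whether the same ratio can be reached in these two settings is a natural next question.
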